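# Online Learning on Hidden-Convex Losses with Bounded Memory: One Incompatible Reparameterization Forces Near-Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss is hidden-convex if it becomes convex after a change of variables that the learner does not know. Barakat et al. [1] showed that online gradient descent (OGD) has $O(\sqrt T)$ regret whenever this change of variables is Hessian compatible. They gave one incompatible map on which OGD has linear regret, and asked whether other algorithms need the condition. We show that, for deterministic learners with small memory, the compatible class cannot be enlarged by even one map. Fix a dimension $d\ge3$ and add *any* incompatible smooth reparameterization of the ball to the class. Then *every* deterministic first-order learner with $m$ bits of memory has regret at least $T/\mathrm{poly}(m,\log T)$. In contrast, $O(\log T)$ bits give $O(\sqrt T)$ regret on the compatible class alone, and also on the added map alone. The polynomial dependence on $m$ is correct up to its exponent. The proof uses the curl of the added map to simulate a planar fixed-point game, in which an adversary hides a pigeonhole contradiction from the learner.

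## 1 Introduction

In online convex optimization, OGD attains the optimal $\Theta(\sqrt T)$ regret while remembering nothing but its current iterate [2]. Hidden convexity offers a way to carry this guarantee to nonconvex losses. Here $\ell_t=h_t\circ q$, where each $h_t$ is convex and $q$ is a fixed, unknown diffeomorphism.

Building on Amid and Warmuth [3], Ghai, Lu and Hazan [4] proved an $O(T^{2/3})$ bound for OGD when the metric induced by $q$ is a Hessian. Barakat et al. [1] improved the bound to $O(\sqrt T)$ and characterized this *Hessian compatibility* condition. They also constructed an incompatible map on which an adversary drives OGD around a loop and collects linear regret.

That lower bound concerns one map and one algorithm. It leaves room for a modest change to OGD, such as momentum, adaptive preconditioning or loop detection, to keep the guarantee of [1] and cover further maps. We therefore ask:

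> *Can a learner with a state about as small as that of OGD handle all Hessian-compatible reparameterizations and at least one other?*

For deterministic learners in dimension at least three, the answer is no.

### 1.1 Main contributions

- **Maximality of Hessian compatibility.** For $d\ge3$, adding any one incompatible map to the compatible class forces regret $T/\mathrm{poly}(m,\log T)$ on every deterministic $m$-bit learner (Theorem 1). The learner may know the added map and use unlimited computation in each round.

- **A dichotomy.** Over a polynomial range of memory sizes, the optimal regret is $\Theta(\sqrt T)$ if the added map is compatible and $T/m^{\Theta(1)}$ if it is not (Corollary 2).

- **The plane.** For $d=2$, the same kind of lower bound holds for the class of all smooth reparameterizations (Theorem 2).

### 1.2 Related Work

**Hidden convexity and circulation.** The equivalence between reparameterized gradient descent and mirror descent is studied in [1, 3, 4, 5]. Ahunbay [6] and Soleymani, Farina and Jaillet [7] show that OGD controls deviations along gradient fields, and that nonzero circulation produces linear regret. The latter paper gives corresponding criteria for mirror descent and follow-the-regularized-leader. These results and [1, Theorem 2] are the closest to ours. Their adversaries steer a specified update rule around a loop. We assume nothing about the update rule except the size of its state.

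**Memory lower bounds.** Such bounds are known for prediction with experts [8, 9, 10] and for convex optimization [11, 12]. There, the memory requirement comes from the number of experts or the dimension. Ours holds in dimension three and is polynomial in the horizon.

**Fixed points and pigeonholes.** Our planar game is a form of the weak calibration game of Kakade and Foster [13]. Its analysis borrows three ideas: encoding paths in a Brouwer instance [14, 15], the partial-matching adversary for the pigeonhole principle [16], and the cut-and-paste argument of communication complexity. Our upper bounds are routine applications of the fixed-point methods of [17, 18].

## 2 Online Hidden-Convex Optimization with Bounded Memory

**Hidden-convex losses.** Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, with $d\ge2$. A *reparameterization* is a $C^\infty$ diffeomorphism $q$, defined near $\mathcal X$, such that $q(\mathcal X)$ is convex. A loss $\ell=h\circ q$ is *admissible* for $q$ if $h$ is convex and differentiable and $|\nabla\ell|\le1$ on $\mathcal X$.

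**Learners.** An *$m$-bit learner* has at most $2^m$ states and a fixed initial state. In round $t$ it plays a point $x_t\in\mathcal X$ determined by $t$ and its state. Its next state is determined by $t$, its state, $\ell_t(x_t)$ and $\nabla\ell_t(x_t)$. Both rules are arbitrary and may depend on $T$. The model covers finite-precision implementations of momentum, AdaGrad and Adam, with any stepsize or restart schedule.

**Regret.** For a class $\mathcal C$ of reparameterizations, let $\mathrm{Reg}_T(\mathcal A,\mathcal C)$ be the supremum of
$$\sum_{t=1}^T\ell_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T\ell_t(u)$$
over $q\in\mathcal C$ and loss sequences admissible for $q$. Let $\mathrm{Reg}^m_T(\mathcal C)$ be its infimum over $m$-bit learners $\mathcal A$. Learners are deterministic, so the losses may be fixed in advance.

**Additional notation.** Logarithms are in base two, $T\ge2$, $m\ge1$, and
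$$\Gamma:=(m+\log T)\log T .$$
We write $\|f\|_j$ for the largest supremum norm of a derivative of $f$ of order $0,\dots,j$. Given a sequence $(x_t,g_t)_{t\le T}$ and a vector field $F$, put $\Sigma(F):=\sum_t\langle g_t,F(x_t)\rangle$. Constants $c,C>0$ may change from line to line. They never depend on $T$, $m$ or the learner.

## 3 Regret Lower Bound for Bounded-Memory Learners

### 3.1 Assumptions

Fix any integer $k\ge2$, and put $\kappa:=d+k+2$.

**Assumption 1 (Smoothness).** The derivatives of $q$ on $\mathcal X$ and of $q^{-1}$ on $q(\mathcal X)$, of orders $1,\dots,k$, have operator norm at most $G$.

**Assumption 2 (Hessian compatibility).** The matrix field $M(y):=[J_q(x)J_q(x)^\top]^{-1}$, where $y=q(x)$, is the Hessian of a function on $q(\mathcal X)$.

Let $\mathcal Q_G$ be the class of reparameterizations satisfying Assumption 1, and let $\mathcal H_G$ be the subclass that also satisfies Assumption 2. Multiplying $q$ by a constant does not change its admissible losses. After such a rescaling, $\mathcal H_G$ falls under Theorem 1 of [1].

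### 3.2 Regret Bound

**Theorem 1 (One incompatible map suffices).** *Let $d\ge3$, and let $q_0$ be any reparameterization that is not Hessian compatible. There are $G_0,c>0$, depending only on $q_0$ and $k$, such that for all $G\ge G_0$, $T$ and $m$,*
$$\mathrm{Reg}^m_T\big(\mathcal H_G\cup\{q_0\}\big)\ \ge\ \frac{c\,T}{\Gamma^{\,2(d+k+7)}} .$$

The proof uses only affine hidden losses. The only compatible maps it uses are the rank-one maps of [1, Example 2]. For a concrete $q_0$, take $x+\varepsilon x_1^2e_2$ with any $0<\varepsilon\le1/6$ (see Appendix B.2).

OGD with stepsize $T^{-1/2}$ has regret $O(\sqrt T)$ on every $\mathcal H_G$. Theorem 1 shows that a small-memory learner which keeps any polynomial version of this guarantee fails on every other map.

**Corollary 1.** *Let $d\ge3$ and $\epsilon>0$. Suppose that learners $\mathcal A_T$ use $T^{o(1)}$ bits and satisfy $\mathrm{Reg}_T(\mathcal A_T,\mathcal H_G)=O_G(T^{1-\epsilon})$ for every $G$. Then $\mathrm{Reg}_T(\mathcal A_T,\{q_0\})=T^{1-o(1)}$ for every incompatible $q_0$.*

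### 3.3 Proof Sketch of Theorem 1

Complete proofs are in Appendix A.

**Regret as correlation with a vector field.** Define
$$V_{q,u}(x):=J_q(x)^{-1}\big(q(x)-q(u)\big).$$

**Lemma 1.** *Let $q\in\mathcal Q_G$ and $x\in\mathcal X$.*

1. *Every admissible loss satisfies $\ell(x)-\ell(u)\le\langle\nabla\ell(x),V_{q,u}(x)\rangle$ for all $u\in\mathcal X$.*
2. *If $|g|\le G^{-2}$, some admissible loss has value $0$ and gradient $g$ at $x$, and gives equality in part 1 for all $u$.*
3. *If $q$ is compatible, every $V_{q,u}$ is a gradient field. Otherwise some $V_{q,u}$ has nonzero curl at an interior point.*
4. *If $|x|=1$, then $\langle V_{q,u}(x),x\rangle\ge0$.*

By part 2, a single feedback sequence is consistent with every $q$. A learner with low regret on a class must therefore keep $\Sigma(V_{q,u})$ small for all its members at once. We show that the compatible maps already force control of every smooth gradient field near a given point.

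**Lemma 2.** *Let $0<|p|<1$. There are $G_0$, $C$ and an open ball $U\subset\mathcal X$ centered at $p$ with the following property. Suppose that $g_t$ is a nonnegative multiple of $x_t-p$ whenever $x_t\notin U$. Suppose also that $\Sigma(V_{q,u})\le R$ for all $q\in\mathcal H_{G_0}$ and $u\in\mathcal X$. Then every smooth $f:\mathbb R^d\to\mathbb R$ satisfies*
$$|\Sigma(\nabla f)|\le C\|f\|_\kappa R .$$

**One curl yields all planar fields.** Take $d=3$ and view $V_{q_0,u}$ as a one-form. In suitable local coordinates $(\xi,\eta,\zeta)$, it equals $\eta\,d\xi$ plus an exact form. The adversary sets the $\xi$-component of $g_t$ equal to $\eta(x_t)$. Low regret on $q_0$ then makes $\sum_t\eta(x_t)^2$ small, which confines the learner to the vicinity of the surface $\eta=0$.

On that surface, the potentials $\eta\,\phi(\xi,\zeta)$ and $\int\phi\,d\zeta$ test the other two components of $g_t$ separately, against an arbitrary function $\phi$. The learner must therefore do well in the following game.

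**A planar game.** An *$m$-bit planar player* is a deterministic, time-dependent machine with at most $2^m$ states. In round $t$ it outputs $z_t\in\mathbb C$ with $|z_t|\le3$, and then updates its state from a reply $w_t\in\mathbb C$. A reply is *legal* if $|w_t|=1$ when $|z_t|<1$, and $w_t=z_t$ otherwise.

**Proposition 1.** *For every $m$-bit planar player there are a legal play and a smooth $\phi:\mathbb C\to\mathbb R$ with $\|\phi\|_\kappa\le1$ such that*
$$\Big|\sum_{t=1}^T\phi(z_t)w_t\Big|\ \ge\ \frac{c_\kappa T}{\Gamma^{\kappa+5}} .$$

By Brouwer's theorem, no continuous field of replies is legal. The adversary must thus be inconsistent somewhere, and the player can try to make the inconsistent replies cancel.

We build the replies from a partial matching of $n+1$ pigeons to $n$ holes. This lets the adversary stay consistent indefinitely on any small, changing set of locations. A random mask and a cut-and-paste argument show that, over a typical time interval, a successful $m$-bit player accumulates replies at only $O(m+\log T)$ locations. The adversary stays consistent at these locations on every dyadic time scale, and this prevents cancellation.

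## 4 Discussion of the Memory Barrier

### 4.1 The dependence on memory is polynomial

**Proposition 2.** *Fix $G\ge1$.*

1. *With $O(\log T)$ bits, regret $O(\sqrt T)$ is attainable on $\mathcal H_G$. The same holds on any single known reparameterization.*
2. *If $m\le T^{1/3}$, then $\mathrm{Reg}^m_T(\mathcal Q_G)\le CT\big((\log T)/m\big)^{1/(2d)}$.*
3. *If $k>d/2+1$, a deterministic learner with unlimited memory has regret $O(\sqrt T)$ on $\mathcal Q_G$.*

Part 3 shows that the obstruction in Theorem 1 is due to memory. Parts 1 and 2, Theorem 1 and the classical $\Omega(\sqrt T)$ bound for linear losses give the following dichotomy.

**Corollary 2.** *Let $d\ge3$, let $q_0$ be any reparameterization, and fix a sufficiently large $G$. For large $T$ and $\log^2T\le m\le T^{1/3}$,*
$$\mathrm{Reg}^m_T\big(\mathcal H_G\cup\{q_0\}\big)=\begin{cases}\Theta(\sqrt T)&\text{if $q_0$ is Hessian compatible,}\\[2pt] T/m^{\Theta(1)}&\text{otherwise.}\end{cases}$$

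### 4.2 The planar case

The reduction from a single map needs a third coordinate. In the plane we replace that map by a family of shears.

**Theorem 2.** *Let $d=2$. There are $G,c>0$, depending only on $k$, such that $\mathrm{Reg}^m_T(\mathcal Q_G)\ge cT/\Gamma^{k+9}$ for all $T$ and $m$.*

## 5 Conclusion and Future Work

On balls of dimension at least three, the Hessian-compatible maps form a maximal class on which deterministic learners with $T^{o(1)}$ bits can attain regret $T^{1-\Omega(1)}$.

Our proof does not cover randomized learners, because the cut-and-paste step requires reproducible state transitions. It also leaves open whether one incompatible map suffices when $d=2$. The exponents of $m$ in our upper and lower bounds do not match, and we have not optimized them.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Part 1 is the gradient inequality for $h$, since $\nabla\ell=J_q^\top\nabla h$. For part 2, take
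$$\ell(x')=\langle J_q(x)^{-\top}g,\ q(x')-q(x)\rangle .$$

For part 3, write $\alpha=\langle V_{q,u},dx\rangle$ in the coordinates $y=q(x)$:
$$\alpha=\langle M(y)(y-q(u)),\,dy\rangle .$$
If $M=\nabla^2\Phi$, then $\alpha$ is the differential of $\langle\nabla\Phi(y),y-q(u)\rangle-\Phi(y)$. In general, symmetry of $M$ gives
$$\partial_l\alpha_j-\partial_j\alpha_l=\sum_i(\partial_lM_{ij}-\partial_jM_{il})\,(y-q(u))_i .$$
By [1, Proposition 1], $M$ is a Hessian if and only if all the differences $\partial_lM_{ij}-\partial_jM_{il}$ vanish. If one of them does not, it is nonzero at some interior $y$. Since $q(\mathcal X)$ has nonempty interior, some $u$ then makes the sum nonzero.

For part 4, consider
$$\varphi_\lambda(x):=q^{-1}\big((1-\lambda)q(x)+\lambda q(u)\big),\qquad 0\le\lambda\le1. \tag{1}$$
This curve stays in $\mathcal X$ and leaves $x$ with velocity $-V_{q,u}(x)$. ∎

### A.2 Proof of Lemma 2

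**Step 1: Rank-one maps with a prescribed field.** Fix a unit vector $a$ and a point $u\in\mathcal X$, and put $\tau=a\cdot u$. Let $\psi$ be smooth and vanish near $\tau$. Suppose that $v(s):=s-\tau+\psi(s)$ has no zero other than $\tau$. Define
$$\lambda=-\psi'/v,\qquad \sigma(s)=v(s)\exp\int_\tau^s\lambda,\qquad q(x)=x+\big(\sigma(a\cdot x)-a\cdot x\big)a,$$
with $\lambda=0$ near $\tau$. Then $\sigma'=\exp\int_\tau^s\lambda>0$, $\sigma''=\lambda\sigma'$ and $\sigma/\sigma'=v$. Hence
$$V_{q,u}(x)=x-u+\psi(a\cdot x)\,a. \tag{2}$$

The second derivative of $\frac12(\sigma^{-1})^2$ at $\sigma(s)$ is $(1-s\lambda(s))/\sigma'(s)^2$. The set $q(\mathcal X)$ is given by $\sigma^{-1}(a\cdot y)^2+|y-(a\cdot y)a|^2\le1$. It is therefore convex provided that
$$s\lambda(s)\le1\quad\text{on }[-1,1]. \tag{3}$$
Moreover, $M(y)-I$ is a function of $a\cdot y$ times $aa^\top$, so $q$ is compatible.

**Step 2: Small ridge fields.** Put $\delta=(1-|p|)/2$. Fix a smooth $\beta$ equal to $1$ on $(-\infty,-\delta/2]$ and to $0$ on $[\delta/2,\infty)$. Given a unit vector $a$ and a smooth $\psi$ with $\|\psi\|_k\le c_1$, set
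$$u_\pm=p\pm\delta a,\qquad \psi_+(s)=2\beta(s-a\cdot p)\psi(s),\qquad \psi_-=2\psi-\psi_+ .$$
On the support of $\psi_\pm$ we have $|s-a\cdot u_\pm|\ge\delta/2$. If $c_1$ is small enough, Step 1 applies to both pairs $(u_\pm,\psi_\pm)$, with $\|\lambda\|_{k-1}\le1$. Both maps then lie in $\mathcal H_{G_0}$ for a fixed $G_0$. Averaging their fields (2) gives
$$\Sigma\big(x-p+\psi(a\cdot x)a\big)\le R. \tag{4}$$

**Step 3: Small gradient fields.** Multiply $f$ by a fixed cutoff that equals one near $\mathcal X$ and is supported in $(-\pi,\pi)^d$. Its Fourier series gives, on $\mathcal X$,
$$\nabla f(x)=\sum_{\omega\in\mathbb Z^d\setminus\{0\}}\psi_\omega(a_\omega\cdot x)\,a_\omega,\qquad a_\omega=\frac{\omega}{|\omega|},\qquad \|\psi_\omega\|_k\le C\|f\|_\kappa|\omega|^{k+1-\kappa}.$$
These norms are summable, because $k+1-\kappa=-d-1$. So for a small constant $c_2$, the condition $\|f\|_\kappa\le c_2$ makes $x-p+\nabla f$ a countable convex combination of the fields in (4). Thus
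$$\Sigma(x-p+\nabla f)\le R\qquad\text{whenever }\|f\|_\kappa\le c_2. \tag{5}$$

**Step 4: Cancelling $x-p$ near $p$.** Choose an orthonormal basis in which every $p_i$ is positive, and put $A=2d+1$. Choose $0<\rho<\min_ip_i$ with $(2A+1)\rho<\delta$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-\rho,\rho)$ and equal to one on $[-\rho/2,\rho/2]$.

For each $i$, apply Step 1 with
$$a=e_i,\qquad u=p+\delta e_i,\qquad \psi_i(s)=A\int_{s-p_i}^\infty\chi .$$
For $s\ge p_i+\rho$ we have $\psi_i(s)=0$. For smaller $s$ we have $v(s)\le\rho-\delta+2A\rho<0$. Hence $\lambda$ is nonpositive and supported where $s>0$, and (3) holds. Enlarge $G_0$ so that $\mathcal H_{G_0}$ contains these $d$ maps and the identity.

Let $b=\delta-A\int_0^\infty\chi$, so that $0<b<\delta$. Add up the following $A$ fields: the $d$ fields just constructed, the $d$ fields $x-(p-be_i)$ of the identity map, and the field in (5). The result is
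$$\Sigma(B+\nabla f)\le AR,\qquad\text{where } B_i(x)=A\int_0^{x_i-p_i}(1-\chi).$$
The field $B$ vanishes on $U:=\{|x-p|<\rho/2\}$ and satisfies $\langle B(x),x-p\rangle\ge0$ everywhere. The hypothesis on $g_t$ gives $\Sigma(B)\ge0$, so $\Sigma(\nabla f)\le AR$. Apply this to $\pm f$ and rescale. ∎

### A.3 Proof of Proposition 1

Split $\{1,\dots,T\}$ recursively into two nearly equal intervals. The resulting binary tree has $2T-1$ nodes and $L=\lceil\log T\rceil+1$ levels. Put
$$K=\lceil C_0(m+\log T)\rceil,\qquad n=6K(L+1)+1=O(\Gamma),$$
where the absolute constant $C_0\ge25$ is chosen in Step 3. Magnify the plane by the factor $5n$. The outputs now satisfy $|z_t|\le15n$, and the forced reply for $|z|\ge5n$ is $z/(5n)$.

**Step 1: A field built from a partial matching.** Let $\mu$ be a partial matching between pigeons $a\in\{0,\dots,n\}$ and holes $b\in\{1,\dots,n\}$. Define a flow on the grid $\mathbb Z^2$ as follows.

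- One unit travels along the negative horizontal axis, from infinity to $(0,0)$.
- For each $(a,b)\in\mu$, one unit travels horizontally from $(a,a)$ to $(b,a)$, and then vertically to $(b,b)$.

Every edge carries at most one unit.

A *tile* is a closed unit square centered at a grid point. The *guards* of the tile centered at $(b,a)\in\{0,\dots,n\}^2$ are pigeon $a$ and, if $b\ge1$, hole $b$. Other tiles have no guards. A tile is *settled* if all its guards are matched. The flow through a settled tile is determined by the partners of its guards, and it is conserved at the tile's center.

On a settled tile, assign integer heights to the four corners by this rule: across each directed grid edge, the height on the right minus the height on the left equals the flow. Conservation makes this possible, uniquely up to a common integer.

Interpolate the heights bilinearly, after passing each coordinate of the tile through the function on $[0,1]$ that is $0$ on $[0,\frac13]$, is $1$ on $[\frac23,1]$, and is linear in between. Call the result $H$, and put $F_\mu=e^{2\pi iH}$. This field has three properties.

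- Its definitions on adjacent settled tiles agree on their common boundary.
- It is Lipschitz on each settled tile, with an absolute constant.
- It equals $1$ wherever both coordinates are at distance at least $1/6$ from $\mathbb Z$.

For $|z|\ge3n$, the field $F_\mu$ does not depend on $\mu$. It equals $1$ except in a strip around the negative axis, across which it makes one full turn. Thus $F_\mu=e^{i\vartheta}z/|z|$ there, for a bounded Lipschitz real function $\vartheta$. Explicitly, $\vartheta=2\pi H-\arg z$, with $H=0$ above the strip, $H=1$ below it, and both $H$ and $\arg z$ cut along the positive axis.

On $4n\le|z|\le5n$, replace $\vartheta$ by $(5-|z|/n)\vartheta$. For $|z|\ge5n$, redefine $F_\mu(z)=z/(5n)$.

**Step 2: Masks and sites.** A *mask* assigns a pair in $\{0,\frac12\}^2\times\{0,1\}$ to each grid point of norm at most $3n$, and zero to all other grid points. Extend it bilinearly to functions $(\omega(z),\varepsilon(z))$, and define
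$$W_\mu(z)=e^{\pi i\varepsilon(z)}\,F_\mu\big(z+\omega(z)\big).$$
Wherever it is defined, $W_\mu(z)$ is a legal reply of modulus at least one.

The *guards of a point* $v$ are the guards of the tiles that meet the open unit disc around $v$. These tiles occupy at most three rows and three columns, so $v$ has at most six guards. It has none if $|v|>2n$.

Suppose that the guards of $v$ are matched. Since $|\omega|\le1/\sqrt2$, the field $W_\mu$ is defined on $\{|z-v|\le1/12\}$. There it depends on $\mu$ only through the partners of these guards, and it is Lipschitz with an absolute constant. We can therefore fix an absolute constant $h\le1/24$ such that
$$|W_\mu(z)-W_\mu(v)|\le\tfrac12\qquad\text{on }B_v:=\{|z-v|\le2h\}. \tag{6}$$

The *sites* are the $N=O(n^2)$ points $v\in h\mathbb Z^2$ with $|v|\le16n$. A site is *inner* if $|v|\le2n$. Let the functions $\phi_v\ge0$ be translates of one smooth bump, with $\phi_v$ supported in $B_v$ and $\sum_v\phi_v=1$ on $\{|z|\le15n\}$. Each point lies in at most $25$ of the discs $B_v$.

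For a play and an interval $I$, write
$$\theta_I(v)=\sum_{t\in I}\phi_v(z_t)w_t .$$
Let $\mathcal E$ be the supremum of $|\theta_{[1,T]}(v)|$ over all sites and all legal plays. We will show that $\mathcal E\ge cT/n^5$.

**Step 3: Choosing the mask.** Consider each triple $(I,s,s')$ such that $I$ is a tree node and some legal sequence of replies on $I$ takes the player from state $s$ to state $s'$. There are at most $2T4^m$ such triples. For each one, make the following choices, none of which refers to the mask.

- Fix one such sequence, called the *representative*, and let $D(v)$ be its value of $\theta_I(v)$.
- Let $S$ consist of $K$ inner sites with the largest values of $|D(v)|$.
- For each $v\in S$, choose $\sigma_v\in\{\pm1\}$ with $\sigma_v\operatorname{Re}D(v)\le0$.

We claim that some mask has the following property.

> $(\ast)$ For every triple there is a site $v\in S$ such that $W_\mu\equiv\sigma_v$ on $B_v$ for every $\mu$ that matches the guards of $v$.

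Choose the mask uniformly at random, and fix a triple and a site $v\in S$. Some shift $\omega_0\in\{0,\frac12\}^2$ puts both coordinates of $v+\omega_0$ at distance at least $1/4$ from $\mathbb Z$. Then $F_\mu=1$ on $B_v+\omega_0$.

At most nine grid points influence the mask on $B_v$. With probability at least $8^{-9}$, all of them receive the shift $\omega_0$ and the value $\varepsilon$ with $e^{\pi i\varepsilon}=\sigma_v$. In that event $W_\mu\equiv\sigma_v$ on $B_v$.

For sites at mutual distance at least $4$, these events involve disjoint sets of grid points and are independent. The set $S$ contains at least $cK$ such sites, for an absolute $c>0$. So $(\ast)$ fails with probability at most $2T4^m\exp(-8^{-9}cK)$, which is less than one when $C_0$ is large. Fix a mask that satisfies $(\ast)$.

**Step 4: The adversary.** Once the rounds of a node $I$ are complete, the states at its two ends determine a triple. Write $D_I$ and $S_I$ for the objects attached to that triple. Define sets of inner sites by
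$$P_{\{t\}}=\{v\text{ inner}:\phi_v(z_t)>0\},\qquad P_I=S_I\cap(P_{I'}\cup P_{I''}),$$
where $I'$ and $I''$ are the children of $I$. After round $t$, a site is *protected* if it belongs to $P_I$ for a maximal node $I\subseteq[1,t]$. There are at most $L$ such nodes, so at most $KL$ sites are protected.

The adversary starts with the empty matching. In round $t$ it does the following.

1. It extends $\mu$ so that all guards of the sites in $P_{\{t\}}$ are matched, adding one pair for each guard that is still unmatched.
2. It replies $w_t=W_\mu(z_t)$.
3. It deletes every pair in which neither member guards a protected site.

The matching never has more than $6K(L+1)<n$ pairs. A free pigeon and a free hole are therefore always available. From now on, $\theta_I$ refers to this legal play. Put
$$e_I=\max_v|\theta_I(v)-D_I(v)| .$$

**Step 5: The sums $\theta_I$ are nearly sparse.** Let $v^*\in S_I$ be given by $(\ast)$. Then $\theta_I(v^*)$ is a nonnegative multiple of $\sigma_{v^*}$. By the choice of that sign,
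$$|D_I(v^*)|\le|D_I(v^*)-\theta_I(v^*)|\le e_I .$$
Every inner site $v\notin S_I$ satisfies $|D_I(v)|\le|D_I(v^*)|$. Hence
$$|\theta_I(v)|\le2e_I\qquad\text{for all inner }v\notin S_I. \tag{7}$$

**Step 6: Cut and paste.** The nodes on one level of the tree are disjoint. On any subset of them, replace the replies by the representatives. The states at the ends of these nodes do not change, so the result is again a legal play.

Fix a site $v$. Form one play by replacing the nodes with $\operatorname{Re}D_I(v)>\operatorname{Re}\theta_I(v)$, and a second play by replacing the other nodes of the level. Subtracting the totals of the two plays at $v$ gives
$$\sum_{I\text{ on the level}}\big|\operatorname{Re}\big(\theta_I(v)-D_I(v)\big)\big|\le2\mathcal E .$$
The same holds for imaginary parts. Summing over sites and levels,
$$\sum_Ie_I\le4NL\,\mathcal E. \tag{8}$$

**Step 7: Protected replies do not cancel.** Fix an inner site $v$. Mark the root and every internal node $I$ with $v\notin S_I$. Assign each round $t$ with $\phi_v(z_t)>0$ to the smallest marked node that contains it.

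Suppose that $t$ is assigned to $I$. Then $v\in P_J$ for every node $J$ with $t\in J\subsetneq I$. So $v$ is protected after each round $t'$ with $t\le t'<\max I$, and its guards keep their partners from round $t$ until the last reply of $I$.

All rounds assigned to $I$ therefore use the same field $W_\mu$ on $B_v$. By (6) and $|W_\mu(v)|\ge1$,
$$\frac12\sum_{t\text{ assigned to }I}\phi_v(z_t)\ \le\ \Big|\sum_{t\text{ assigned to }I}\phi_v(z_t)w_t\Big|\ =\ \Big|\theta_I(v)-\sum_J\theta_J(v)\Big|,$$
where $J$ ranges over the maximal marked nodes strictly inside $I$.

Sum this over the marked nodes $I$. The root appears once on the right, and every other marked node appears twice. By (7) and (8),
$$\frac12\sum_{t=1}^T\phi_v(z_t)\le\mathcal E+4\sum_Ie_I\le(1+16NL)\,\mathcal E .$$
A site that is not inner has no guards, so the field on its disc never changes. For such a site, (6) bounds the left side directly by $\mathcal E$.

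Summing over all sites gives $T/2\le17N^2L\,\mathcal E$, and so $\mathcal E\ge cT/n^5$. After the magnification is undone, $\|\phi_v\|_\kappa\le C_\kappa n^\kappa$. Normalizing $\phi_v$ proves the proposition. ∎

### A.4 Proof of Theorem 1

We use the constant-rank form of Darboux's theorem [19, Section 5.1]. If a smooth closed two-form has constant rank $2r$ near a point of $\mathbb R^d$, then it equals $\sum_{j\le r}d\eta_j\wedge d\xi_j$ in some smooth coordinates $(\xi,\eta,\zeta)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{d-2r}$ centered at that point.

**Step 1: Coordinates.** By Lemma 1, there is a point $u$ for which $\alpha=\langle V_{q_0,u},dx\rangle$ is not closed in the interior of $\mathcal X$. The rank of $d\alpha$ takes its largest interior value $2r>0$ on an open set. Pick $p\ne0$ in this set, and take $U$ and $G_0$ from Lemma 2. Enlarge $G_0$ so that $q_0\in\mathcal Q_{G_0}$. It suffices to treat $G=G_0$.

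Take Darboux coordinates at $p$, and let $\varrho=|(\xi,\eta,\zeta)|$. The function $\varrho^2$ has a nondegenerate minimum at $p$. So there is a closed ball $U_1\subset U$, centered at $p$ and inside the chart, on which $\langle\nabla\varrho,x-p\rangle>0$ for $x\ne p$. Choose a smaller concentric closed ball $U_0$ with $\max_{U_0}\varrho<\min_{\partial U_1}\varrho$.

Multiply all coordinates by a constant so that $\varrho>3$ on $\partial U_0$, and put $\Omega=\{x\in U_0:\varrho<3\}$. By the Poincaré lemma, near $U_1$,
$$\alpha=c_0\sum_j\eta_j\,d\xi_j+df_0 \tag{9}$$
for some $c_0>0$ and some smooth $f_0$.

Define a complex coordinate $z$ and two vector fields by
$$\begin{aligned}
&z=\xi_1+i\xi_2,&&E_1=-\partial_{\eta_1},&&E_2=-\partial_{\eta_2}&&\text{if }r\ge2,\\
&z=\xi_1+i\zeta_1,&&E_1=-\partial_{\eta_1},&&E_2=\partial_{\zeta_1}&&\text{if }r=1.
\end{aligned}$$
The second case uses $d\ge3$. Let $\nu$ collect the other $d-2$ coordinates, so that $\varrho^2=|z|^2+|\nu|^2$. Finally, put
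$$g^0=\sum_j\big(\eta_j\partial_{\xi_j}-\xi_j\partial_{\eta_j}\big)+\sum_j\zeta_j\partial_{\zeta_j}.$$
The components of $g^0$ along $E_1$ and $E_2$ are $\operatorname{Re}z$ and $\operatorname{Im}z$.

**Step 2: The simulated planar player.** Let $\mathcal A$ be an $m$-bit learner, and put $R=\mathrm{Reg}_T(\mathcal A,\mathcal H_{G_0}\cup\{q_0\})$. Note that $0\le R\le2T$.

Call round $t$ *good* if $x_t\in\Omega$ and $|\nu(x_t)|<1$. The planar player outputs $z_t=z(x_t)$ in good rounds and $z_t=2$ otherwise. On receiving $w_t$, it forms
$$g_t=\begin{cases}g^0+\operatorname{Re}(w_t-z_t)\,E_1+\operatorname{Im}(w_t-z_t)\,E_2&\text{if }x_t\in\Omega,\\ x_t-p&\text{otherwise,}\end{cases}$$
with the fields evaluated at $x_t$. For legal replies, $|g_t|$ is at most a constant $C_1$. The player feeds $\mathcal A$ the value $0$ and the gradient $g_t/(C_1G_0^2)$. This defines an $m$-bit planar player.

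Fix any legal play. By Lemma 1, part 2, we have $\Sigma(V_{q,u'})\le CR$ for all $q\in\mathcal H_{G_0}\cup\{q_0\}$ and all $u'\in\mathcal X$. Together with Lemma 2, this gives
$$\sum_t\alpha(g_t)\le CR,\qquad \Big|\sum_tdf(g_t)\Big|\le C\|f\|_\kappa R. \tag{10}$$

**Step 3: Few rounds leave $\Omega$.** Choose $\Lambda$ strictly between $\max_{U_0}\varrho$ and $\min_{\partial U_1}\varrho$, and let $\rho_0$ be the radius of $U_0$. Let $\chi_1,\chi_2$ be smooth nondecreasing functions whose derivatives are positive exactly on $(2,\Lambda)$ and $(\rho_0,3)$, respectively. Consider
$$f=\chi_1(\varrho)+\chi_2(|x-p|),$$
where the first term is extended by a constant outside $U_1$.

On the compact set $\mathcal X\setminus\Omega$, the function $df(x-p)$ is positive, and hence at least some $c>0$. In $\Omega$, we have $df=0$ where $\varrho\le2$. If $x_t\in\Omega$ and $\varrho(x_t)>2$, then $|z_t|\ge1$, so $g_t=g^0$. In this case $df(g_t)\ge0$, because $d(\varrho^2/2)(g^0)=|\zeta|^2$.

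By (10), at most $CR$ rounds have $x_t\notin\Omega$. We may therefore discard these rounds from the sums in (10). Multiplying by a fixed cutoff, we obtain, for every $f$ that is smooth on $U_1$,
$$\Big|\sum_{t:\,x_t\in\Omega}df(g_t)\Big|\le C\|f\|_{C^\kappa(U_1)}R. \tag{11}$$

**Step 4: Few rounds are not good.** In $\Omega$ we have $d\xi_j(g_t)=\eta_j(x_t)$. Thus (9), (10) and (11) give
$$\sum_{t:\,x_t\in\Omega}|\eta(x_t)|^2\le CR. \tag{12}$$
Now take $f=\frac12\sum'\zeta_j^2-\sum'\xi_j\eta_j$, where the primed sums run over those $\zeta_j$ and $\xi_j$ that belong to $\nu$. This function is constant along $E_1$ and $E_2$, so
$$df(g_t)=\sum\nolimits'\zeta_j^2+\sum\nolimits'(\xi_j^2-\eta_j^2)\ \ge\ |\nu|^2-2|\eta|^2 .$$
By (11) and (12), $\sum_{t:\,x_t\in\Omega}|\nu(x_t)|^2\le CR$. Hence at most $CR$ rounds are not good.

**Step 5: Every planar test is controlled.** Let $\|\phi\|_\kappa\le1$. Define
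$$f_1=-\eta_1\phi(z),\qquad f_2=\begin{cases}-\eta_2\,\phi(z)&\text{if }r\ge2,\\[2pt] \int_0^{\zeta_1}\phi(\xi_1+is)\,ds&\text{if }r=1.\end{cases}$$
Both functions have $C^\kappa(U_1)$ norm at most $C$. In a good round,
$$df_1(g_t)=\phi(z_t)\operatorname{Re}w_t+O(|\eta(x_t)|),\qquad df_2(g_t)=\phi(z_t)\operatorname{Im}w_t+O(|\eta(x_t)|).$$
When $r=1$, the second identity uses $d\xi_1(g_t)=\eta_1(x_t)$. Combining (11), (12), Step 4 and the Cauchy–Schwarz inequality,
$$\Big|\sum_{t=1}^T\phi(z_t)w_t\Big|\le C\big(R+\sqrt{RT}\big)\le C'\sqrt{RT}.$$
This holds for every legal play and every such $\phi$. Proposition 1 now gives $R\ge cT/\Gamma^{2\kappa+10}$, and $2\kappa+10=2(d+k+7)$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 2

Let $g_t=\nabla\ell_t(x_t)$ and $V=V_{q,u}$. By Lemma 1, it suffices to bound $\Sigma(V)$.

**Part 1.** This is the potential argument of [6, 7], with rounding. Let $\gamma=T^{-1/2}$, and let $x'$ be the projection of $x_t-\gamma g_t$ onto $\mathcal X$. Let $x_{t+1}$ be a point nearest to $x'$ in a fixed $T^{-1}$-net of $\mathcal X$. The state takes $O(d\log T)$ bits.

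By Lemma 1, $V=\nabla\Psi$ for some $\Psi$, and $\langle x_t-\gamma g_t-x',V(x')\rangle\ge0$. The field $V$ is bounded and Lipschitz, uniformly over $\mathcal H_G$. Since $|x'-x_t|\le\gamma$ and $|x_{t+1}-x'|\le\gamma^2$,
$$\gamma\langle g_t,V(x_t)\rangle\le\langle x_t-x',V(x')\rangle+C\gamma^2\le\Psi(x_t)-\Psi(x_{t+1})+C'\gamma^2 .$$
Summing gives $\Sigma(V)=O(\sqrt T)$.

For a single known map $q$, run the same algorithm on $q(\mathcal X)$ with the gradients $J_q(x_t)^{-\top}g_t$, and use $\Psi(y)=\frac12|y-q(u)|^2$.

**Part 2.** Let $\rho=C_2((\log T)/m)^{1/d}$ for a large constant $C_2$. We may assume $\rho\le1$, since regret never exceeds $2T$. Take a $\rho$-net of $\mathcal X$ with at most $(3/\rho)^d$ points $v$. Take a continuous partition of unity $(\phi_v)$, with $\phi_v$ supported within distance $2\rho$ of $v$.

For each $v$, run the algorithm of Part 1 on the linear losses with gradients $\phi_v(x_t)g_t$, and let $y_{v,t}$ be its iterate. These copies fit in $m$ bits. Play a solution of
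$$x_t=\sum_v\phi_v(x_t)\,y_{v,t},$$
which exists by Brouwer's theorem.

The map $\varphi_\lambda$ in (1) is $G^2$-Lipschitz and satisfies $x-\varphi_\lambda(x)=\lambda V(x)+O(\lambda^2)$. Compare copy $v$ with the point $\varphi_\lambda(v)$, and sum over $v$. This gives
$$\lambda\,\Sigma(V)\le C\big(\rho^{-d}\sqrt T+\rho T+\lambda^2T\big).$$
Since $m\le T^{1/3}$ and $d\ge2$, we have $\rho^{-d}\sqrt T\le\rho T$. Taking $\lambda=\sqrt\rho$ gives $\Sigma(V)\le C\sqrt\rho\,T$.

**Part 3.** The fields $V_{q,u}$ with $q\in\mathcal Q_G$ form a bounded subset of the Sobolev space $H^{k-1}(\mathcal X;\mathbb R^d)$. Since $k-1>d/2$, this Hilbert space embeds continuously in the space of continuous fields.

Run projected gradient ascent on the closed convex hull of these fields, with the linear gains $F\mapsto\langle g_t,F(x_t)\rangle$. Each iterate $F_t$ satisfies $\langle F_t(x),x\rangle\ge0$ on the unit sphere, so it has a zero in $\mathcal X$ by Brouwer's theorem. Play such a zero as $x_t$. The iterates gain nothing, so the standard regret bound for gradient ascent [2] gives $\Sigma(V)=O(\sqrt T)$. ∎

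### B.2 Proof of Theorem 2

**Step 1: Shears.** Let $a,b$ be orthonormal, and let $q(x)=x+h(a\cdot x)\,b$, where $|h|\le1$ and $|h''|\le1/3$ on $[-1,1]$. The set $q(\mathcal X)$ lies in the convex set $\{|a\cdot y|\le1,\ |b\cdot y|\le2\}$. On the latter set, the second derivative of $\frac12|q^{-1}(y)|^2$ in a direction $e$ is
$$|J_{q^{-1}}e|^2-(b\cdot y-h)\,h''\,(a\cdot e)^2\ \ge\ 0,$$
because $|J_{q^{-1}}e|\ge|a\cdot e|$. So $q(\mathcal X)$ is convex.

Let $\tau=a\cdot u$, and suppose that $h(\tau)=0$. Writing $s=a\cdot x$, we have
$$V_{q,u}(x)=x-u+\big(h(s)-(s-\tau)h'(s)\big)b .$$
These computations hold in every dimension. In particular, $q_0(x)=x+\varepsilon x_1^2e_2$ is a reparameterization for $0<\varepsilon\le1/6$. It is incompatible, because $V_{q_0,0}=x-\varepsilon x_1^2e_2$ is not a gradient field.

**Step 2: All fields are controlled.** Let $\psi$ have small $C^k$ norm and vanish within distance $\delta/2$ of $\tau$. Solve $h''=-\psi'/(s-\tau)$ with $h(\tau)=h'(\tau)=0$. Then $h$ has small $C^k$ norm on $[-1,1]$, and
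$$V_{q,u}=x-u+\psi(a\cdot x)\,b .$$

Suppose now that the hypothesis of Lemma 2 holds for $\mathcal Q_{G_0}$ in place of $\mathcal H_{G_0}$, with $G_0$ large enough to include these shears. Step 2 of Appendix A.2 then also gives (4) for the fields $x-p+\psi(a\cdot x)b$. Every Fourier mode of a vector field splits into a part along its frequency and a part orthogonal to it, and the constant mode is a ridge field in any direction. So Steps 3 and 4 of that proof yield
$$|\Sigma(F)|\le C\|F\|_\kappa R\qquad\text{for every smooth vector field }F. \tag{13}$$

**Step 3: Reduction.** Identify $\mathbb R^2$ with $\mathbb C$, take $p=1/2$, and let $\rho$ be the radius of $U$. Consider an $m$-bit learner with regret $R$ on $\mathcal Q_{G_0}$. Define a planar player that outputs $z_t=z(x_t)$, where
$$z(x)=\frac{2(x-p)}{\sqrt{\rho^2+|x-p|^2}} .$$
It sets $g_t=w_t$, and feeds the learner the value $0$ and the gradient $g_t/(2G_0^2)$.

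If $x_t\notin U$, then $|z_t|>1$, so the legal reply is a positive multiple of $x_t-p$. Apply Lemma 1 and (13) to the fields $\phi(z(x))e_1$ and $\phi(z(x))e_2$. This gives
$$\Big|\sum_t\phi(z_t)w_t\Big|\le C\|\phi\|_\kappa R$$
for every legal play. Proposition 1 yields $R\ge cT/\Gamma^{\kappa+5}$, and $\kappa+5=k+9$. ∎
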